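\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\pagestyle{headings}

\title{\textbf{Local Answers and Possible Worlds:\\ When Conditional Independence Guarantees a Representation by Worlds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a locally atomistic information algebra every question has a set of complete answers. A world is a consistent choice of one answer to each question. It is stated in \citet{kohlas18} that such an algebra is embedded into the set algebra of its worlds, but worlds need not exist. We determine the conditional independence relations which guarantee the embedding. Consider first the algebras in which the answers to two questions determine the answer to their join. Within this class, the relation of a given algebra guarantees the embedding exactly if it contains a transfinite Bayesian network with finite parent sets which spans the questions. For separation in a connected graph, this happens exactly if the graph has a normal spanning tree. Within the class of all locally atomistic algebras we obtain an exact criterion for arbitrary quasi-separoids. It combines a screening condition along a chain of countable sets of questions with the requirement that at most $\aleph_1$ questions determine all others. In both classes, failure of the criterion yields an algebra without any world.
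\end{abstract}

\tableofcontents

\section{Introduction and Overview}

In \citet{kohlas17,kohlas18} information is modelled by an algebra whose elements can be combined, and from which the part relating to a question can be extracted. Two themes are developed in \citet{kohlas18}. One is conditional independence between questions, which forms a \textit{quasi-separoid}. The other is the representation of pieces of information by sets of possible worlds. In a \textit{locally atomistic} algebra each question has its own set of complete answers, and the natural worlds are the consistent selections of one answer to every question. Sections 5.2 and 6.2.2 of that paper state that these worlds always give an embedding into a set algebra. The proof takes for granted that every answer occurs in some world. This may fail, because a surjective inverse system of nonempty sets can have an empty limit.

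Conditional independence is a promise that certain pairs of answers can be put together. So the two themes lead to a question: \textit{which conditional independence relations guarantee that answers to all questions can be put together?} The purpose of this paper is to answer it. We work in ZFC, and the sets of questions and of answers may have any size.

Section \ref{sec:Alg} translates the question into one about inverse systems. Section \ref{sec:Generic} contains the main tool, a generic system in which a world can exist only if answers can be glued according to a rule of finite character. Section \ref{sec:Ext} treats \textit{extensional} algebras, where the answers to $x$ and $y$ determine the answer to $x \vee y$. The first main result (Theorem \ref{th:Bayes}) says that the relation of such an algebra guarantees the representation, among extensional algebras, exactly if it contains a spanning Bayesian network, well-ordered and with finite parent sets. For the Markov property on a connected graph this turns out to characterize the graphs with a normal spanning tree (Theorem \ref{th:NST}). The second main result (Theorem \ref{th:General} in Section \ref{sec:Gen}) is an exact criterion without extensionality, for every quasi-separoid. Here a bound on size appears: at most $\aleph_1$ questions must determine all others. In both theorems, a relation which guarantees one world guarantees the whole representation.

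The closest earlier result is the theorem of \citet{henkin50}: all surjective inverse systems of nonempty sets over a directed set have a nonempty limit iff the directed set has a countable cofinal subset; see also \citet{higman54,waterhouse72,bergman11}. For semilattices, this is the case where no independence is assumed. The step from $\aleph_1$ to $\aleph_2$ is known from model theory. Knight, Kueker and Shelah showed that dense principal types yield an atomic model in languages of size at most $\aleph_1$ \citep[see][]{knight78}, and \citet{laskowski93} refuted this for $\aleph_2$, using amalgamation and free triples. Our argument for sufficiency in Theorem \ref{th:General} follows the pattern of the first result, and the use of free triples comes from the second. What is added here is a necessary and sufficient condition for each prescribed independence relation. Other borrowed ideas are credited where they are used.

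\section{Information Algebras and Frame Systems} \label{sec:Alg}

\subsection{Locally Atomistic Algebras}

Throughout, $(D;\leq)$ is a nonempty join-semilattice, whose elements are called questions or domains. We recall the definitions of \citet{kohlas18}. An \textit{information algebra} over $D$ is a commutative idempotent semigroup $\Psi$ with unit $1$ and null element $0$, together with maps $\epsilon_x : \Psi \rightarrow \Psi$ for $x \in D$ such that
\begin{description}
\item[E1] $\epsilon_x(0) = 0$,
\item[E2] $\psi \cdot \epsilon_x(\psi) = \psi$,
\item[E3] $\epsilon_x(\epsilon_x(\phi) \cdot \psi) = \epsilon_x(\phi) \cdot \epsilon_x(\psi)$,
\item[E4] every $\psi$ has a \textit{support}, that is, an $x$ with $\epsilon_x(\psi) = \psi$,
\item[E5] every domain above a support of $\psi$ is a support of $\psi$.
\end{description}
We assume $0 \neq 1$. The information order is given by $\phi \leq \psi$ iff $\phi \cdot \psi = \psi$, and $0$ is its greatest element. We use freely the elementary facts of Section 2.1 of that paper: the maps $\epsilon_x$ are monotone, $\epsilon_x\epsilon_y = \epsilon_y\epsilon_x = \epsilon_x$ for $x \leq y$, and $\epsilon_x(\Psi)$ is closed under combination. By E1 and E2, $\epsilon_x(\psi) = 0$ iff $\psi = 0$.

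Let $At_x(\Psi)$ be the set of maximal elements of $\epsilon_x(\Psi) \setminus \{0\}$. These are the \textit{atoms relative to} $x$, the complete answers to $x$. Put
\[
At_x(\psi) = \{t \in At_x(\Psi) : \epsilon_x(\psi) \leq t\}.
\]
The algebra is \textit{locally atomistic} if $\epsilon_x(\psi) = \inf At_x(\psi)$ for all $x$ and all $\psi \neq 0$. In particular, these sets $At_x(\psi)$ are then not empty.

\begin{lemma} \label{le:Onto}
If $\Psi$ is locally atomistic and $x \leq y$, then $\epsilon_x$ maps $At_y(\psi)$ onto $At_x(\psi)$ for every $\psi$. In particular it maps $At_y(\Psi)$ onto $At_x(\Psi)$.
\end{lemma}

\begin{proof}
Let $u \in At_y(\psi)$, and let $\phi \neq 0$ have support $x$ and satisfy $\phi \geq \epsilon_x(u)$. Then $\epsilon_x(\phi \cdot u) = \phi \neq 0$. So $\phi \cdot u = u$ by maximality of $u$, which gives $\phi \leq \epsilon_x(u)$. Hence $\epsilon_x(u)$ is an atom relative to $x$, and it lies above $\epsilon_x(\psi)$.

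Conversely, let $t \in At_x(\psi)$ and $\chi = t \cdot \epsilon_y(\psi)$. Then $\epsilon_x(\chi) = t \neq 0$. Any $u \in At_y(\chi)$ belongs to $At_y(\psi)$ and satisfies $\epsilon_x(u) \geq t$, hence $\epsilon_x(u) = t$.
\end{proof}

\subsection{Frame Systems and Worlds}

The structure formed by the relative atoms is the following.

\begin{definition}
\textit{Frame System:} A frame system $Y$ over $D$ consists of nonempty sets $Y_x$ and surjective maps $Y_y \rightarrow Y_x$, $u \mapsto u|x$, for $x \leq y$, such that $u|z = u$ and $(u|y)|x = u|x$ for $u \in Y_z$ and $x \leq y \leq z$. We write $u \equiv_x u'$ for $u|x = u'|x$.
\begin{enumerate}
\item A \textit{world} is a family $a = (a_x)_{x \in D}$ with $a_x \in Y_x$ and $a_y|x = a_x$ for $x \leq y$.
\item $Y$ has \textit{enough worlds} if, for all $x$, every $t \in Y_x$ equals $a_x$ for some world $a$.
\item $Y$ is \textit{extensional} if $u \equiv_x u'$ and $u \equiv_y u'$ imply $u = u'$, for all $x,y$ and all $u,u' \in Y_{x \vee y}$.
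\end{enumerate}
\end{definition}

By surjectivity, finitely many elements can always be \textit{lifted} to one set $Y_e$. The blocks of a join-semilattice of partitions of a set form an extensional frame system.

Every information algebra gives a frame system $N(\Psi)$, with sets $\epsilon_x(\Psi) \setminus \{0\}$ and maps $\epsilon_x$. If $\Psi$ is locally atomistic, then by Lemma \ref{le:Onto} the sets $At_x(\Psi)$ form a second one, $A(\Psi)$. The \textit{worlds of} $\Psi$ are those of $A(\Psi)$, and $\Psi$ is called \textit{extensional} if $A(\Psi)$ is. For a frame system $Y$, let $Y^+$ be the frame system of the nonempty subsets of the sets $Y_x$, where restriction is taking images.

\begin{lemma} \label{le:Alg}
For every frame system $Y$ there is a locally atomistic information algebra $\Psi(Y)$ with $A(\Psi(Y)) \cong Y$ and $N(\Psi(Y)) \cong Y^+$.
\end{lemma}

\begin{proof}
Let $\Psi(Y)$ be the direct limit of the power sets of the $Y_d$, each subset of $Y_d$ being identified with its preimage in $Y_e$ for $e \geq d$. Combination is intersection, $0$ is the empty set, $1$ is the full set, and $\epsilon_x$ is saturation with respect to $\equiv_x$ in any $Y_e$ with $e \geq x$. Taking preimages under the surjection $Y_e \rightarrow Y_d$ is injective and commutes with intersection and with saturation for $x \leq d$. So the operations are well defined. E4 is clear. The other axioms involve only one set $Y_e$ at a time, where they are the usual properties of saturation operators. The elements with support $x$ are the subsets of $Y_x$, ordered by reverse inclusion. The atoms relative to $x$ are the singletons, and every subset is the union, that is the infimum, of its singletons.
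\end{proof}

Let $U$ be the set of worlds of a locally atomistic algebra $\Psi$. Let $P_x$ be the partition of $U$ according to the value $a_x$, and $\sigma_{P_x}$ its saturation operator. The map proposed in \citet{kohlas18} is
\[
f(\psi) = \{a \in U : a_x \in At_x(\psi) \text{ for all } x \in D\}.
\]

\begin{lemma} \label{le:Emb}
Let $\Psi$ be locally atomistic.
\begin{enumerate}
\item The map $f$ is injective iff $A(\Psi)$ has enough worlds.
\item In this case $f(\phi \cdot \psi) = f(\phi) \cap f(\psi)$, $f(1) = U$, $f(0) = \emptyset$ and $f(\epsilon_x(\psi)) = \sigma_{P_x}(f(\psi))$. Moreover, $P_{x \vee y} = P_x \vee P_y$ for all $x,y$ iff $\Psi$ is extensional.
\end{enumerate}
\end{lemma}

\begin{proof}
If $e$ is a support of $\psi$ and $a_e \geq \psi$, then $a_{e \vee x} \geq \psi$ and so $a_x \geq \epsilon_x(\psi)$ for all $x$. Hence $f(\psi)$ is the preimage of $At_e(\psi)$ under $a \mapsto a_e$. In particular, a relative atom $t$ which occurs in no world has $f(t) = \emptyset = f(0)$.

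Assume now that all maps $a \mapsto a_e$ are onto. On $\epsilon_e(\Psi)$ the map $\psi \mapsto At_e(\psi)$ is injective and turns combination into intersection. For $x \leq e$ we have $At_e(\epsilon_x(\psi)) = \{u : u|x \in At_x(\psi)\}$, which by Lemma \ref{le:Onto} is the saturation of $At_e(\psi)$. These properties pass to preimages in $U$. The last claim holds since $P_x \vee P_y$ is the partition according to the pair $(a_x,a_y)$.
\end{proof}

In the situation of this lemma we say that $\Psi$ is \textit{represented by its worlds}. This can fail, as the example of \citet{waterhouse72} shows. Let $D$ consist of the nonempty finite subsets of an uncountable set, and let $Y_s$ be the set of injective maps $s \rightarrow \mathbb{N}$. Then $\Psi(Y)$ is locally atomistic and extensional, but $U$ is empty. So the statement in Section 6.2.2 of \citet{kohlas18} needs a hypothesis.

\subsection{Conditional Independence}

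A \textit{quasi-separoid} (q-separoid) on $D$ is a relation $x \bot y \vert z$ such that
\begin{description}
\item[C1] $x \bot y \vert y$,
\item[C2] if $x \bot y \vert z$, then $y \bot x \vert z$,
\item[C3] if $x \bot y \vert z$ and $y' \leq y$, then $x \bot y' \vert z$,
\item[C4] if $x \bot y \vert z$, then $x \bot y \vee z \vert z$.
\end{description}
It follows that $x \bot y \vert z$ iff $x \vee z \bot y \vee z \vert z$. So the relation is determined by its triples with $z \leq x,y$.

\begin{definition}
\textit{Screening:} Let $Y$ be a frame system and $e \geq x \vee y \vee z$. We say that $z$ screens $x$ from $y$ in $Y$ if for all $u,u' \in Y_e$ with $u \equiv_z u'$ there is a $w \in Y_e$ with $w \equiv_x u$ and $w \equiv_y u'$. We write $x \bot_Y y \vert z$ if $z$ screens $x \vee z$ from $y \vee z$.
\end{definition}

By surjectivity, screening does not depend on $e$. It is symmetric in $x$ and $y$ and persists when $x$ or $y$ is decreased, and $y$ screens every domain from $y$. Hence $\bot_Y$ is a q-separoid. We say that $Y$ \textit{satisfies} a q-separoid $\bot$ if $\bot \subseteq \bot_Y$.

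Products of frame systems are formed componentwise. A screening statement holds in a product iff it holds in every factor. A world of a product is a family of worlds of the factors, and products of extensional systems are extensional.

The relation $\bot_\Psi$ of an information algebra, as used in Section 7.2 of \citet{kohlas18}, is $\bot_{N(\Psi)}$. We say that $\Psi$ \textit{satisfies} $\bot$ if $\bot \subseteq \bot_\Psi$. This relation can be read off from the relative atoms.

\begin{lemma} \label{le:CI}
Let $\Psi$ be locally atomistic and $z \leq x,y$. Then the following are equivalent:
\begin{enumerate}
\item $\epsilon_x\epsilon_y = \epsilon_y\epsilon_x = \epsilon_z$,
\item $z$ screens $x$ from $y$ in $N(\Psi)$,
\item $z$ screens $x$ from $y$ in $A(\Psi)$.
\end{enumerate}
Hence $\bot_\Psi = \bot_{A(\Psi)}$, and $\bot_{\Psi(Y)} = \bot_{Y^+} = \bot_Y$ for every frame system $Y$.
\end{lemma}

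\begin{proof}
1.) $\Rightarrow$ 2.) Let $\epsilon_z(\phi) = \epsilon_z(\psi) \neq 0$ and $\chi = \epsilon_x(\phi) \cdot \epsilon_y(\psi)$. By E3, $\epsilon_x(\chi) = \epsilon_x(\phi) \cdot \epsilon_z(\psi) = \epsilon_x(\phi)$. Likewise $\epsilon_y(\chi) = \epsilon_y(\psi)$.

2.) $\Rightarrow$ 3.) Let $u \equiv_z u'$ in $At_e(\Psi)$. There is a $\chi \neq 0$ with $\epsilon_x(\chi) = u|x$ and $\epsilon_y(\chi) = u'|y$. Any $w \in At_e(\chi)$ has $w|x \geq u|x$ and $w|y \geq u'|y$, and equality holds by maximality.

3.) $\Rightarrow$ 1.) Let $\psi \neq 0$ and $t \in At_x(\epsilon_z(\psi))$. Then $t|z \in At_z(\psi)$, so $t|z = t'|z$ for some $t' \in At_y(\psi)$ by Lemma \ref{le:Onto}. By screening, some $w \in At_{x \vee y}(\Psi)$ restricts to $t$ and $t'$. Then $w \geq \epsilon_y(\psi)$, hence $t \geq \epsilon_x\epsilon_y(\psi)$. Taking the infimum over $t$ gives $\epsilon_z(\psi) \geq \epsilon_x\epsilon_y(\psi)$. The opposite inequality always holds, and the argument is symmetric in $x$ and $y$.
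\end{proof}

By Lemmas \ref{le:Alg} to \ref{le:CI}, we may from now on argue with frame systems instead of algebras.

\section{A Generic Frame System} \label{sec:Generic}

To prove necessary conditions we need, for a given independence relation, a system in which worlds are hard to find. We shall show that a world of this system forces the following property.

\begin{definition}
\textit{Gluing Map:} A gluing map of a frame system $Y$ assigns to each $x \in D$ a finite set $S(x) \subseteq D$ such that
\begin{enumerate}
\item $x \in S(x)$, and some domain $o$ belongs to all sets $S(x)$,
\item if $e$ is an upper bound of $S(x_1) \cup \dots \cup S(x_n)$, and $u_1,\dots,u_n \in Y_e$ satisfy $u_i \equiv_d u_j$ for all $i \neq j$ and all $d \in S(x_i) \cap S(x_j)$, then there is a $w \in Y_e$ with $w \equiv_{x_i} u_i$ for all $i$.
\end{enumerate}
\end{definition}

The notion resembles the interpolation property of projective lattices found by \citet{freese78}. The idea of the construction is to leave open every choice which the axioms of a frame system require. An element of the new system is a finite recipe for producing an element of $Y$ from such choices.

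\begin{theorem} \label{th:Generic}
Let $Y$ be a frame system satisfying a q-separoid $\bot$. Then there is a frame system $F$ such that
\begin{enumerate}
\item $F$ satisfies $\bot$, and $F$ is extensional if $Y$ is,
\item if $F$ has a world, then $Y$ has a gluing map.
\end{enumerate}
\end{theorem}

\begin{proof}
A \textit{task} is either an element $d \in D$, or a quadruple $(x,y,z,d)$ with $z \leq x,y \leq d$ and $x \bot y \vert z$. In both cases $d$ is the \textit{domain} of the task. A \textit{solution} of the task $d$ is an element of $Y_d$. A solution of $(x,y,z,d)$ is a map which sends each pair $(p,q) \in Y_x \times Y_y$ with $p|z = q|z$ to an element of $Y_d$ restricting to $p$ and $q$. Since $Y$ satisfies $\bot$, every task has a solution. A \textit{strategy} $\theta$ selects a solution $\theta_\lambda$ for each task $\lambda$. The selections for different tasks are unrelated. Let $\Theta$ be the set of all strategies.

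Maps $h : \Theta \rightarrow Y_y$ are restricted pointwise. Let $(F_x)_{x \in D}$ be the least family of sets of maps $\Theta \rightarrow Y_x$ such that
\begin{description}
\item[F1] the map $\theta \mapsto \theta_d$ belongs to $F_d$,
\item[F2] if $h \in F_y$ and $x \leq y$, then $h|x \in F_x$,
\item[F3] if $\lambda = (x,y,z,d)$ is a task, $h \in F_x$, $k \in F_y$ and $h|z = k|z$, then the map $\theta \mapsto \theta_\lambda(h(\theta),k(\theta))$ belongs to $F_d$.
\end{description}

1.) By F1 no $F_d$ is empty. The map in F3 restricts to $h$ and $k$. Since $(x,x,x,d)$ is a task for $x \leq d$ by C1, the restriction maps are surjective. So $F$ is a frame system, and by F3 it satisfies $\bot$. Extensionality is inherited pointwise.

2.) Let $u \in Y_e$ and $d \leq e$. We say that $\theta$ \textit{follows} $u$ at the task $d$ if $\theta_d = u|d$, and at the task $\lambda = (x,y,z,d)$ if $\theta_\lambda(u|x,u|y) = u|d$. This condition involves only the solution of that task and the element $u|d$. It can always be met by a suitable solution.

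We claim that for every $h \in F_x$ there is a finite set $T(h)$ of tasks, containing the task $x$, with the following property: if $e$ bounds the domains of these tasks, $u \in Y_e$, and $\theta$ follows $u$ at all of them, then
\begin{equation} \label{eq:Follow}
h(\theta) = u|x.
\end{equation}
This follows by induction on the generation of $h$. In case F1 take $\{d\}$. In case F2 take $T(h) \cup \{x\}$. In case F3 take $T(h) \cup T(k) \cup \{\lambda,d\}$; then $\theta_\lambda(h(\theta),k(\theta)) = \theta_\lambda(u|x,u|y) = u|d$.

Now let $(h_x)_{x \in D}$ be a world of $F$. Fix $o \in D$, and let $S(x)$ consist of $o$ and the domains of the tasks in $T(h_x)$. Let $x_i$, $e$ and $u_i$ be as in the definition of a gluing map. If a task belongs to both $T(h_{x_i})$ and $T(h_{x_j})$, then its domain $d$ lies in $S(x_i) \cap S(x_j)$. So $u_i|d = u_j|d$, and following $u_i$ at this task is the same as following $u_j$. Hence there is one strategy $\theta$ which, for every $i$, follows $u_i$ at all tasks of $T(h_{x_i})$. Put $w = h_e(\theta)$. By (\ref{eq:Follow}), $w|x_i = h_{x_i}(\theta) = u_i|x_i$ for all $i$.
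\end{proof}

\section{Extensional Algebras} \label{sec:Ext}

\subsection{Bayesian Orders}

Call $V \subseteq D$ \textit{spanning} if every domain lies below $\bigvee B$ for some finite nonempty $B \subseteq V$. For example, $D$ itself is spanning. The next definition is the transfinite form of the ordered Markov property of a Bayesian network \citep{pearl88}.

\begin{definition}
\textit{Bayesian Order:} A well-ordering of $V \subseteq D$ is Bayesian for $\bot$ if every $v \in V$ except the first has a finite nonempty set $pa(v)$ of predecessors, its parents, such that
\[
v \;\bot\; \textstyle\bigvee B \;\big\vert\; \bigvee pa(v)
\]
for every finite nonempty set $B$ of predecessors of $v$.
\end{definition}

In a Bayesian network one obtains a world by choosing values one after another, as in ancestral sampling. The point of the following theorem is that no other kind of independence structure guarantees a world.

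\begin{theorem} \label{th:Bayes}
Let $\bot$ be the conditional independence relation of some extensional locally atomistic algebra over $D$. Then the following are equivalent:
\begin{enumerate}
\item every extensional locally atomistic algebra satisfying $\bot$ is represented by its worlds,
\item every extensional locally atomistic algebra $\Psi$ with $\bot_\Psi = \bot$ has at least one world,
\item every spanning subset of $D$ has a Bayesian order for $\bot$,
\item some spanning subset of $D$ has a Bayesian order for $\bot$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications 1.) $\Rightarrow$ 2.) and 3.) $\Rightarrow$ 4.) are trivial.

2.) $\Rightarrow$ 3.) Let $\bot = \bot_Y$ with $Y$ extensional, and take $F$ from Theorem \ref{th:Generic}. The system $F \times Y$ is extensional and its relation is exactly $\bot$. So it has a world. Hence $F$ has a world, and $Y$ has a gluing map $S$.

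Let $V$ be spanning. For each $d \in D$ choose a finite nonempty set $M(d) \subseteq V$ with $d \leq \bigvee M(d)$. Call $A \subseteq V$ \textit{closed} if $M(d) \subseteq A$ whenever $b \in A$ and $d \in S(b)$. Unions of closed sets are closed, and every element of $V$ lies in a countable closed set. As in the decomposition argument of \citet{kaplansky58}, cover $V$ by a transfinite sequence of countable closed sets $C_\xi$. The sets $C_\xi \setminus \bigcup_{\eta < \xi} C_\eta$ are disjoint and cover $V$. Order each of them in type at most $\omega$, and arrange them by $\xi$. In the resulting well-ordering, the set of predecessors of any $v$ has the form $A \cup E$, with $A$ closed and $E$ finite.

Let $v$ not be the first element. If $A$ is empty, then $pa(v) = E$ works by C1 and C3. Otherwise put
\[
x = \bigvee (E \cup \{v\}), \qquad K = S(x) \cap \bigcup_{b \in A} S(b), \qquad P = \bigcup_{d \in K} M(d).
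\]
The set $K$ is finite and contains $o$. So $P$ is a finite nonempty subset of $A$. We claim that $pa(v) = P \cup E$ works.

Let $B \subseteq A \cup E$ be finite and nonempty, let $e$ be sufficiently large, and let $u,u' \in Y_e$ agree on $\bigvee pa(v)$. We apply the gluing property to the domain $x$ with the element $u$, and to each domain $b \in P \cup (B \cap A)$ with the element $u'$. Its hypothesis holds, since every $d \in S(x) \cap S(b)$ belongs to $K$ and therefore lies below $\bigvee P$. We obtain a $w$ with $w \equiv_x u$ and $w \equiv_b u'$ for all these $b$. Since $u$ and $u'$ agree on $P \cup E$, the element $w$ agrees with $u$ on each member of $\{v\} \cup pa(v)$, and with $u'$ on each member of $B \cup pa(v)$. By extensionality it agrees with them on the two joins. This proves $v \bot \bigvee B \vert \bigvee pa(v)$.

4.) $\Rightarrow$ 1.) Let $V$ be spanning, with a Bayesian order. Let $X$ be an extensional frame system satisfying $\bot$, and $t \in X_x$. By induction along the order, every element of $V$ has only finitely many ancestors. So there is a finite nonempty $W \subseteq V$, closed under taking parents, with $x \leq \bigvee W$. Lift $t$ to $u_0 \in X_{\bigvee W}$.

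We choose elements $c_v \in X_v$ by recursion, with $c_v = u_0|v$ for $v \in W$, such that every finite nonempty $B \subseteq V$ is \textit{realized}: some element of $X$ restricts to $c_b$ for all $b \in B$. For the first element of $V$ no further condition arises. For any other $v$, take an element $u$ which realizes $pa(v)$ and whose domain is above $v$. If $v \in W$, take $u = u_0$. Put $c_v = u|v$. If $B$ is a finite nonempty set of predecessors of $v$, then some $u'$ realizes $B \cup pa(v)$. Lift $u$ and $u'$ to a common domain. By extensionality they agree on $\bigvee pa(v)$. The Bayesian property gives a $w$ which agrees with $u$ on $v$ and with $u'$ on $\bigvee B$. So $B \cup \{v\}$ is realized, and the recursion continues.

By extensionality each $B$ has exactly one realization $u_B$ in $X_{\bigvee B}$. Hence $u_{B'}$ restricts to $u_B$ for $B \subseteq B'$. So $a_y = u_B|y$, for any $B$ with $y \leq \bigvee B$, defines a world. Since $u_W = u_0$, we have $a_x = t$.
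\end{proof}

An arbitrary q-separoid $\bot$ reduces to this case. For each statement $x \bot y \vert z$ which fails in some extensional system satisfying $\bot$, choose such a system, and let $Y$ be their product. Then $\bot$ and $\bot_Y$ are satisfied by the same extensional systems, and the theorem applies to $\bot_Y$.

\subsection{Markov Relations and Normal Spanning Trees}

Let $G$ be a connected graph, and $D$ the semilattice of its finite nonempty vertex sets. Write $s \bot_G t \vert r$ if every finite path which meets both $s$ and $t$ also meets $r$. Single vertices count as paths.

A \textit{Markov family} on $G$ consists of sets $\Omega_v$ for the vertices and of nonempty relations $R_s \subseteq \prod_{v \in s} \Omega_v$ for $s \in D$, subject to two conditions. First, $R_s$ is the projection of $R_t$ for $s \subseteq t$. Second, if $s \bot_G t \vert r$, then $R_{s \cup t \cup r}$ is the natural join of $R_{s \cup r}$ and $R_{t \cup r}$. Up to isomorphism, these families are the extensional frame systems satisfying $\bot_G$. Their worlds are the \textit{global configurations}, the elements of $\prod_v \Omega_v$ whose restriction to each $s$ lies in $R_s$.

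A rooted spanning tree of $G$ is \textit{normal} if the two ends of each edge of $G$ are comparable in the tree order. We need the known fact that a connected subgraph of a graph with a normal spanning tree has one too. This holds even for connected minors; see \citet{halin00} and Section 1.1 of \citet{pitz21}.

\begin{theorem} \label{th:NST}
For a connected graph $G$ the following are equivalent:
\begin{enumerate}
\item in every Markov family on $G$, each tuple of each $R_s$ extends to a global configuration,
\item every Markov family on $G$ has a global configuration,
\item $G$ has a normal spanning tree.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Pi(s)$ be the set of finite paths meeting $s$, and $Y_s$ the set of all maps $\Pi(s) \rightarrow \{0,1\}$, with the usual restrictions. Since $\Pi(s \cup t) = \Pi(s) \cup \Pi(t)$, this frame system is extensional, and $s \bot_Y t \vert r$ iff $\Pi(s) \cap \Pi(t) \subseteq \Pi(r)$. So $\bot_Y = \bot_G$. The singletons form a spanning set. By Theorem \ref{th:Bayes}, each of 1.) and 2.) is equivalent to the existence of a Bayesian order $\prec$ of the vertices.

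Assume such an order exists. For a vertex $v$, delete all predecessors of $v$ from $G$ and let $C_v$ be the component which contains $v$. Let $N(v)$ be the set of predecessors of $v$ with a neighbour in $C_v$. If $v$ is not the first vertex, then $N(v) \neq \emptyset$, as $G$ is connected. Each $b \in N(v)$ is joined to $v$ by a path containing no other predecessor of $v$. This path meets $pa(v)$, so $b \in pa(v)$. Hence $N(v)$ is finite and has a last element $p(v)$.

Since $p(v) \prec v$, iterating $p$ leads to the first vertex in finitely many steps. So the pairs $\{v,p(v)\}$ form a tree $T$, rooted at the first vertex. We have $C_v \subseteq C_{p(v)}$, and therefore $N(v) \setminus \{p(v)\} \subseteq N(p(v))$. By induction, all elements of $N(v)$ lie below $v$ in $T$. If $\{b,v\}$ is an edge of $G$ with $b \prec v$, then $b \in N(v)$. Thus $T$ is a normal spanning tree of the graph $G \cup T$. By the fact quoted above, $G$ has a normal spanning tree.

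Conversely, let $T$ be a normal spanning tree of $G$. Well-order the vertices level by level, and let $pa(v)$ be the finite set of vertices strictly below $v$ in $T$. No predecessor of $v$ belongs to the subtree $T_v$ formed by $v$ and the vertices above it. So a path meeting $v$ and a predecessor of $v$ contains an edge leaving $T_v$. By normality, the outer end of this edge lies in $pa(v)$. Hence the order is Bayesian.
\end{proof}

\citet{pitz21} proved that a connected graph has a normal spanning tree iff all its minors have countable colouring number, that is, admit a well-ordering in which each vertex has finitely many earlier neighbours. So this condition is also equivalent to those of Theorem \ref{th:NST}.

\section{General Algebras} \label{sec:Gen}

\subsection{A Calculus for Screening}

We now drop extensionality and fix an arbitrary q-separoid $\bot$ on $D$. The criterion will involve the screening statements which follow from $\bot$, so we describe these first.

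Let $D^*$ be the set of finite words over $D$. Write $m \vdash m'$ if the word $m'$ is obtained from $m$ by finitely many steps of the following kinds:
\begin{description}
\item[R1] insert a letter anywhere,
\item[R2] replace two adjacent letters $xx$ by $x$,
\item[R3] replace a letter $z$ by $xy$, if $x \bot y \vert z$.
\end{description}
If $x \leq y$, then $x \bot x \vert y$ by C1 and C3, and so $y \vdash x$. We read $z \vdash x$ as ``$z$ determines $x$''. It is equivalent to $z \vdash xx$.

\begin{lemma} \label{le:Calc}
\
\begin{enumerate}
\item If $z \vdash xy$, then $z$ screens $x$ from $y$ in every frame system satisfying $\bot$. In particular, if $z \vdash x$, then $u \equiv_z u'$ implies $u \equiv_x u'$ in every such system.
\item There is a frame system $Z$ satisfying $\bot$ in which $z$ screens $x$ from $y$ only if $z \vdash xy$.
\end{enumerate}
\end{lemma}

The model in the second part uses the idea of distances whose values are closed sets of words, as in \citet{jawhari86}.

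\begin{proof}
1.) Let $X$ satisfy $\bot$, and let $e$ bound all letters of the derivation. Interpret a word as the relational product of the relations $\equiv_x$ on $X_e$ for its letters, and the empty word as equality. Each step replaces a relation by one containing it.

2.) Call a set of words \textit{closed} if it is closed under $\vdash$, and let $[m] = \{m' : m \vdash m'\}$. For closed sets $L,R$, let $LR$ be the closure of their concatenation. This product is associative, distributes over unions, has the unit $D^*$, and satisfies $[m][m'] = [mm']$. We write $Lx$ for $L[x]$ and $xR$ for $[x]R$. Note that $Lx \subseteq L$.

Fix $z_0 \in D$. Let $W$ be the set of pairs $(L,R)$ of closed sets with $LR \subseteq [z_0]$, and define
\[
(L,R) \sim_x (L',R') \quad \text{iff} \quad Lx = L'x \text{ and } xR = xR'.
\]
For $x \leq y$ we have $[xy] = [yx] = [x]$, so $\sim_y$ refines $\sim_x$. Hence the quotients $W/\!\sim_x$ form a frame system.

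This system satisfies $\bot$. Indeed, let $z \leq x,y$ and $x \bot y \vert z$. Then $[xy] = [yx] = [z] \subseteq [x] \cap [y]$. Given $(L,R) \sim_z (L',R')$, put
\[
L'' = Lx \cup L'y, \qquad R'' = xR \cup yR'.
\]
Since $Lz = L'z$, we get
\[
L''R'' = LxR \cup LzR' \cup L'zR \cup L'yR' \subseteq LR \cup L'R',
\]
so $(L'',R'') \in W$. Further, $L''x = Lx \cup L'z = Lx \cup Lz = Lx$. In the same way $xR'' = xR$, $L''y = L'y$ and $yR'' = yR'$. So $(L'',R'')$ is the required element.

Now assume that $z_0$ screens some $x$ from some $y$ in this system. The pairs $(D^*,[z_0])$ and $([z_0],D^*)$ belong to $W$ and are equivalent under $\sim_{z_0}$. So there is a pair $(L,R) \in W$ with $Lx = [x]$ and $yR = [y]$. Then $[xy] = LxyR \subseteq LR \subseteq [z_0]$, that is, $z_0 \vdash xy$. The product $Z$ of these systems, for all $z_0 \in D$, has the stated property.
\end{proof}

\subsection{The Representation Theorem}

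Subsemilattices are understood to be nonempty. A chain of sets indexed by ordinals is \textit{continuous} if it is weakly increasing and its member at each limit ordinal is the union of the earlier ones.

\begin{definition}
\textit{Based Subsemilattice:} Let $A$ be a subsemilattice of $D$. An element $z \in A$ is a base of $x \in D$ over $A$ if $z \vdash xy$ for all $y \in A$. We call $A$ based if every $x \in D$ has a base over $A$.
\end{definition}

For instance, $z \in A$ is a base of $x$ if $x \bot y \vert z$ for all $y \in A$.

\begin{theorem} \label{th:General}
For any q-separoid $\bot$ on $D$ the following are equivalent:
\begin{enumerate}
\item every locally atomistic algebra satisfying $\bot$ is represented by its worlds,
\item every locally atomistic algebra satisfying $\bot$ has at least one world,
\item there is a continuous chain $(D_\alpha)_{\alpha < \omega_1}$ of countable based subsemilattices of $D$ such that for every $x \in D$ there is a $z \in \bigcup_\alpha D_\alpha$ with $z \vdash x$.
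\end{enumerate}
\end{theorem}

The necessity of the third condition rests on two lemmas. In both, $Z$ is the system of Lemma \ref{le:Calc}, and
\[
Y = (Z \times Z \times Z)^+.
\]
By Lemma \ref{le:CI}, $Y$ satisfies $\bot$. Given a gluing map $S$ of $Y$, call a subsemilattice $A$ \textit{$S$-closed} if $S(y) \subseteq A$ for all $y \in A$.

\begin{lemma} \label{le:Based}
If $S$ is a gluing map of $Y$, then every $S$-closed subsemilattice $A$ is based.
\end{lemma}

\begin{proof}
Let $x \in D$. The finite set $S(x) \cap A$ contains $o$. Let $z \in A$ be its join. For $y \in A$, every element of $S(x) \cap S(y)$ lies below $z$. So by the gluing property, $z$ screens $x$ from $y$ in $Y$. Apply this to two singletons and pick an element of the resulting nonempty set. It follows that $z$ screens $x$ from $y$ in $Z \times Z \times Z$, hence in $Z$. Therefore $z \vdash xy$.
\end{proof}

The second lemma uses the free set theorem of \citet{kuratowski51}: if $\Phi$ assigns a finite subset of $\omega_2$ to each two-element subset of $\omega_2$, then there are three distinct ordinals, none of which belongs to the set assigned to the other two. On such a triple we place the familiar example of three bits required to be pairwise different, which is consistent locally but not globally \citep[compare][]{vorobev62}.

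\begin{lemma} \label{le:Aleph}
If $Y$ has a gluing map $S$, then there is a set $C \subseteq D$ with $|C| \leq \aleph_1$ such that for every $x \in D$ there is a $z \in C$ with $z \vdash x$.
\end{lemma}

\begin{proof}
Suppose not. By recursion we find an increasing chain $(A_\gamma)_{\gamma < \omega_2}$ of $S$-closed subsemilattices of size at most $\aleph_1$, and elements $p_\gamma \in A_{\gamma+1}$, such that $z \nvdash p_\gamma$ for all $z \in A_\gamma$.

For each $g \in D$ the set $\Gamma(g) = \{\gamma : g \vdash p_\gamma\}$ is finite. Otherwise it contains a sequence $\gamma_0 < \gamma_1 < \dots$. The union $A$ of the $A_{\gamma_n}$ is $S$-closed and contains all $p_{\gamma_n}$. By Lemma \ref{le:Based}, $g$ has a base $z$ over $A$, and $z \in A_{\gamma_n}$ for some $n$. Then
\[
z \vdash g\,p_{\gamma_n} \vdash p_{\gamma_n}p_{\gamma_n} \vdash p_{\gamma_n},
\]
against the choice of $p_{\gamma_n}$.

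Apply the free set theorem to $\Phi(\{\alpha,\beta\}) = \Gamma(\bigvee S(p_\alpha \vee p_\beta))$. Let $q_1,q_2,q_3$ be the elements $p_\gamma$ belonging to the three ordinals obtained. From now on $\{i,j,k\} = \{1,2,3\}$. Put $x_i = q_j \vee q_k$ and $g_i = \bigvee S(x_i)$. Then
\[
q_j,q_k \leq x_i \leq g_i, \qquad g_i \nvdash q_i.
\]
Let $e = g_1 \vee g_2 \vee g_3$. Since $g_i$ does not screen $q_i$ from $q_i$ in $Z$, there are elements $r_i^0,r_i^1 \in Z_e$ which agree on $g_i$ and differ on $q_i$. For $\tau \in \{0,1\}^3$ put
\[
r(\tau) = (r_1^{\tau_1},r_2^{\tau_2},r_3^{\tau_3}) \in Z_e \times Z_e \times Z_e.
\]
If $d \leq g_i,g_j$, then $r(\tau)|d$ depends only on $\tau_k$. On the other hand, $r(\tau)|q_k$ determines $\tau_k$.

Consider the three elements
\[
u_i = \{r(\tau) : \tau_j \neq \tau_k\}
\]
of $Y_e$. If $d \in S(x_i) \cap S(x_j)$, then $d \leq g_i,g_j$. Both values of $\tau_k$ occur in $u_i$ and in $u_j$, so $u_i \equiv_d u_j$. By the gluing property there is a nonempty set $w \in Y_e$ with $w \equiv_{x_i} u_i$ for all $i$.

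Pick $r \in w$. For each $i$ there is a triple $\tau^i$ with $r \equiv_{x_i} r(\tau^i)$ and $\tau^i_j \neq \tau^i_k$. Since $q_k \leq x_i,x_j$, the elements $r(\tau^i)$ and $r(\tau^j)$ agree on $q_k$. So $\tau^i_k = \tau^j_k$; call this bit $b_k$. Then $b_j = \tau^i_j \neq \tau^i_k = b_k$ for all $j \neq k$. But three bits cannot be pairwise different.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:General}]
1.) $\Rightarrow$ 2.) is trivial.

2.) $\Rightarrow$ 3.) The system $F$ which Theorem \ref{th:Generic} associates with $Y$ satisfies $\bot$, so it has a world. Hence $Y$ has a gluing map $S$. List the set of Lemma \ref{le:Aleph} as $\{c_\beta : \beta < \omega_1\}$, with repetitions if necessary. Let $D_\alpha$ be the least $S$-closed subsemilattice containing $o$ and all $c_\beta$ with $\beta < \alpha$. The closure conditions are finitary, so these sets are countable and form a continuous chain. They are based by Lemma \ref{le:Based}.

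3.) $\Rightarrow$ 1.) Let $X$ be a frame system satisfying $\bot$. Consider a family $a = (a_y)_{y \in A}$ on a subsemilattice $A$ which is \textit{consistent}, that is, a world of the restriction of $X$ to $A$. Say that $t \in X_x$ \textit{fits} $a$ if for every $y \in A$ some element of $X_{x \vee y}$ restricts to $t$ and $a_y$. We first prove an extension property:
\begin{quote}
If $A$ is based, $t \in X_x$ fits $a$, and $x \leq x'$, then $t$ has a lift $t' \in X_{x'}$ which fits $a$.
\end{quote}
Let $z$ be a base of $x'$ over $A$. Since $t$ fits $a$, some $u \in X_{x' \vee z}$ restricts to $t$ and $a_z$. Put $t' = u|x'$. For $y \in A$, lift $u$ and $a_{y \vee z}$ to a common domain. They agree on $z$, and $z$ screens $x'$ from $y$ by Lemma \ref{le:Calc}. So some element restricts to both $t'$ and $a_y$, as required.

Now fix $t \in X_x$. We construct consistent families on the sets $D_\alpha$, extending one another, such that $t$ fits each of them. At limit ordinals we take the union. Suppose $a$ is given on $D_\alpha$. List $D_{\alpha+1}$ as $y_1,y_2,\dots$ and put $x_n = x \vee y_1 \vee \dots \vee y_n$. Starting from $t_0 = t$, the extension property gives successive lifts $t_n \in X_{x_n}$, all of which fit $a$. The elements $t_n|y_n$ form a consistent family on $D_{\alpha+1}$, and $t$ fits it. If $y_n \in D_\alpha$, then $t_n|y_n = a_{y_n}$, because $t_n$ fits $a$ and $y_n \leq x_n$. So the new family extends $a$. The family on $D_0$ is obtained in the same way, with arbitrary successive lifts.

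We end with a consistent family $a$ on $D' = \bigcup_\alpha D_\alpha$ which $t$ fits. For $y \in D$ choose $z \in D'$ with $z \vdash y$. Take any lift $u$ of $a_z$ to a domain above $y$, and put $b_y = u|y$. By Lemma \ref{le:Calc}, $b_y$ does not depend on $u$. It does not depend on $z$ either, since a lift of $a_{z \vee z'}$ serves for both $z$ and $z'$. For $y' \leq y$ the same $z$ and $u$ can be used, so $b$ is a world. Finally $b_x = t$, because $t$ fits $a$.
\end{proof}

The counterexamples can be adapted to a given algebra $\Psi_0$ satisfying $\bot$. If $F$ satisfies $\bot$ and has no world, then the same holds for $F \times N(\Psi_0)$. If $\bot = \bot_{\Psi_0}$, the relation of this product is exactly $\bot$.

\subsection{Commutative Algebras}

Let $D$ be a lattice. Call an information algebra over $D$ \textit{commutative} if $\epsilon_x\epsilon_y = \epsilon_{x \wedge y}$ for all $x,y$. By Lemma \ref{le:CI}, a locally atomistic algebra is commutative iff it satisfies the q-separoid
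\[
x \bot_L y \vert z \quad \text{iff} \quad (x \vee z) \wedge (y \vee z) = z
\]
of Section 7.1 of \citet{kohlas18}. In this case the criterion concerns only the order of $D$.

\begin{theorem} \label{th:Comm}
Let $D$ be a lattice. All commutative locally atomistic algebras over $D$ are represented by their worlds iff there is a continuous chain $(D_\alpha)_{\alpha < \omega_1}$ of countable join-subsemilattices, with union cofinal in $D$, such that for all $x \in D$ and all $\alpha$ the set $\{x \wedge y : y \in D_\alpha\}$ has an upper bound in $D_\alpha$.

If every principal ideal of $D$ satisfies the ascending chain condition, this holds iff $D$ has a cofinal subset of size at most $\aleph_1$.
\end{theorem}

\begin{proof}
We show that $z \vdash xy$ iff $x \wedge y \leq z$. If $x \wedge y \leq z$, then $z \vdash x \wedge y \vdash xy$. For the converse, let $X_x$ be the set of all maps from the principal ideal of $x$ to $\{0,1\}$. In this frame system $z$ screens $x$ from $y$ iff $x \wedge y \leq z$. So it satisfies $\bot_L$, and Lemma \ref{le:Calc} gives the claim. The first statement is now Theorem \ref{th:General}.

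Under the chain condition, the directed set $\{x \wedge y : y \in D_\alpha\}$ has a greatest element $x \wedge z$ with $z \in D_\alpha$, and $z$ is an upper bound. So only the requirement of cofinality remains.
\end{proof}

In particular, for the lattice of finite subsets of a set of $\kappa$ variables, the representation holds for all commutative locally atomistic algebras iff $\kappa \leq \aleph_1$. Among extensional algebras it holds for every $\kappa$, since any well-ordering of the variables is Bayesian for $\bot_L$. So the two main criteria do differ.

The generic system may have uncountable sets of answers. The last result shows that this cannot in general be avoided in ZFC. We use Martin's axiom $MA_\kappa$ and the $\Delta$-system lemma \citep[Chapter II]{kunen80}. We also use the theorem that every colouring of the pairs of a set of size greater than $2^{\aleph_0}$ with countably many colours has a monochromatic triangle \citep{erdos56}.

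\begin{theorem} \label{th:Count}
Let $D$ be the lattice of finite subsets of an infinite cardinal $\kappa$. Consider the commutative locally atomistic algebras over $D$ in which all sets $At_s(\Psi)$ are countable.
\begin{enumerate}
\item Under $MA_\kappa$, all of them are represented by their worlds.
\item If $\kappa > 2^{\aleph_0}$, one of them has no world.
\end{enumerate}
So, if ZFC is consistent, it does not decide whether all of them are represented by their worlds when $\kappa = \aleph_2$.
\end{theorem}

\begin{proof}
1.) Let $X = A(\Psi)$ and $t \in X_{s_0}$. Order the lifts of $t$ by extension. Uncountably many lifts have uncountably many distinct domains. Among these domains, uncountably many have the same pairwise intersection $r$. Since $X_r$ is countable, two of the corresponding lifts agree on $r$, and by $\bot_L$ they have a common lift. So the order has the countable chain condition. For each $\alpha < \kappa$, the lifts whose domain contains $\alpha$ form a dense set. A filter meeting all these sets defines a world through $t$.

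2.) Let $X_s$ be the countable set of colourings of the pairs in $s$ by natural numbers without a monochromatic triangle. Colourings of $s$ and $s'$ which agree on $s \cap s'$ extend jointly to any finite set containing $s \cup s'$: give each new pair its own unused colour. So $X$ is a frame system satisfying $\bot_L$. A world would colour the pairs of $\kappa$ without a monochromatic triangle.

For the last statement, recall that both $MA_{\aleph_2}$ and the continuum hypothesis are consistent relative to ZFC.
\end{proof}

\section{Conclusion}

The representation of a locally atomistic information algebra by its worlds is not automatic, but conditional independence can enforce it, and Theorems \ref{th:Bayes} and \ref{th:General} say exactly when it does. Among extensional algebras the only source of such a guarantee is a transfinite Bayesian network. On a connected graph this amounts to a normal spanning tree. Among all locally atomistic algebras one needs a continuous chain of countable based subsemilattices which determines all questions. In particular, independence can enforce the representation only if at most $\aleph_1$ questions determine the rest.

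Both necessity proofs come from the generic system of Section \ref{sec:Generic}, which gives no control over the number of answers. Theorem \ref{th:Count} shows that with countably many answers per question the outcome depends on further axioms of set theory, and we have no exact criterion for that case. It is also open whether Theorem \ref{th:Bayes} has a counterpart for probability, where worlds would be replaced by extensions of a consistent family of distributions on arbitrary measurable spaces.

\end{document}
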